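# Parity and Resonance in Newton–Jarratt-like Methods with Accelerators: The Exact Worst-Case Order for Two-Point Problems with Transversal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $(m+1)$-step Newton–Jarratt-like method of Sharma and Kumar has order $2m+1$ for smooth equations. Argyros, Shakhno and Shakhov studied its convergence under continuity conditions on the first derivative alone. We determine the order that Hölder conditions support for the two-point Dirichlet problem $-x''+f(x)=f_0$ with $f_0\in C^1$. Let $f'$ be $\alpha$-Hölder, $0<\alpha<1$, and let the linearization at the solution be invertible. Let the solution be transversal: its derivative has no zero or, more generally, $f$ is $C^3$ near its critical values. For even $m\ge2$, the worst-case local R-order is exactly $1+(1+\alpha)m$. For odd $m\ge3$, it is exactly the positive root of $p^2=(q+1)p+q+2\alpha$, where $q=1+(1+\alpha)(m-1)$. On this class, a Lipschitz derivative therefore guarantees order $2m+1$, and no single exponent $\alpha<1$ does. The extremal examples make the frozen operator resonate with errors that it produced earlier.

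**Keywords:** Newton–Jarratt-like methods; local convergence; R-order; lower bounds; Hölder continuity

**MSC:** 65J15; 47J25; 65L10

## 1. Introduction

Let $F$ be a Fréchet-differentiable operator between Banach spaces $B_0$ and $B$. A classical way to lower the cost of solving

$$F(x)=0 \tag{1}$$

is to use one factorized derivative for several corrections [4]. Sharma and Kumar [2] combined this idea with Jarratt's predictor [3]. For $m\ge2$, their method is

$$\begin{aligned}
y_n^{(0)}&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\qquad A_n=F'(x_n)^{-1}F'(y_n^{(0)}),\\
y_n^{(1)}&=y_n^{(0)}-\tfrac1{12}(13I-9A_n)F'(x_n)^{-1}F(x_n),\\
y_n^{(j)}&=y_n^{(j-1)}-\tfrac12(5I-3A_n)F'(x_n)^{-1}F(y_n^{(j-1)}),\quad j=2,\dots,m,\\
x_{n+1}&=y_n^{(m)}.
\end{aligned} \tag{2}$$

They obtained the order $2m+1$ by Taylor expansion. Argyros, Shakhno and Shakhov [1] replaced the higher derivatives in that analysis by a modulus of continuity for $F'$.

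We ask how far the local result of [1] can be improved for the operators

$$F(x)=-x''+f(x)-f_0\quad\text{on }[0,1],\qquad x(0),\ x(1)\text{ prescribed}. \tag{3}$$

Example 6 of [1] discretizes the integral form of such a problem. After adding $t+1$ to the unknown, it has $f(u)=u^3/2$, $f_0=0$, and the solution $2/(2-t)$, whose derivative has no zero.

**Motivation**

- $(P_1)$ The local error estimate in [1] is linear. If $F'$ is $\alpha$-Hölder, the usual argument for frozen derivatives gives only the order $1+\alpha m$.
- $(P_2)$ No lower bound on the error is given in [1,2] under such conditions, so the value of an additional step is unknown.
- $(P_3)$ The smoothness of $f$ needed for order $2m+1$ is not identified.

**Novelty**

Put $q=1+(1+\alpha)(m-1)$ and

$$p=p(m,\alpha)=\begin{cases}1+(1+\alpha)m,& m\text{ even},\\[1mm] \tfrac12\Big(q+1+\sqrt{(q+1)^2+4(q+2\alpha)}\Big),& m\text{ odd}.\end{cases} \tag{4}$$

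We prove the following for (3), under the Hölder, invertibility and transversality conditions $(C_1)$–$(C_3)$ of Section 2.

- $(P_1)'$ The local R-order is at least $p$ (Theorem 1).
- $(P_2)'$ For every $m\ge2$ and $0<\alpha<1$, there is an example with R-order exactly $p$ (Theorem 2).
- $(P_3)'$ Order $2m+1$ holds if $f'$ is Hölder continuous with every exponent below one. It can fail for each single exponent (Corollary 1).

Among related results, George et al. [5] obtained the orders four and six of other Jarratt-like methods from assumptions on three derivatives. Bounds on the order in terms of the number of evaluations, such as [6], concern a different obstruction. Conditions on level sets were used by Ulbrich [7] to obtain rates for semismooth Newton methods. Closest to our hypothesis, D. and G. Wachsmuth [8] showed that the signum operator is differentiable into a dual Sobolev space at functions that cross zero transversally, and deduced superlinear convergence of Newton's method. Our estimates use a dyadic decomposition in the manner of Bony [9]. The example uses a Weierstrass-type series and the averaging effect behind Kapitza's effective potential [10]. We know of no earlier determination of the orders (4).

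Section 2 contains the local convergence analysis and Section 3 the matching lower bound. Section 4 gives numerical values and an example, and Section 5 concludes.

## 2. Local Convergence

Let $B_0$ consist of the functions in $C^2[0,1]$ that vanish at both endpoints, let $B=C[0,1]$, and write $g=f'$. Suppose:

- $(C_1)$ The function $g$ is locally $\alpha$-Hölder on $\mathbb R$, where $0<\alpha<1$, and $f_0\in C^1[0,1]$.
- $(C_2)$ There is a solution $x^*$ such that $L=F'(x^*):B_0\to B$ is invertible.
- $(C_3)$ The function $g$ is $C^2$ near the set of critical values $\{x^*(t):(x^*)'(t)=0\}$.

**Remark 1.** Condition $(C_3)$ is void if $(x^*)'$ has no zero. Conditions $(C_1)$ and $(C_2)$ give $x^*\in C^3$. They also give, locally, the continuity conditions of [1] with $w_0(t)=w(t)=Ct^\alpha$.

The R-order of $\{x_n\}$ is the supremum of the numbers $p'$ such that $\|x_n-x^*\|\le c^{(p')^n}$ for some $c<1$ and all large $n$ [4]. Evaluating $s^2-(q+1)s-(q+2\alpha)$ at $s=q+1+\alpha$ and $s=q+2$ shows that

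$$3<q+1+\alpha\le p<q+2,\qquad\text{and}\quad p>q+1+\alpha\ \text{ for odd }m. \tag{5}$$

For $0\le s\le2$, let $\|\cdot\|_s$ be the norm of the Hölder space $C^s[0,1]$, so that $\|\cdot\|_0$ is the supremum norm. Throughout, $\varepsilon>0$ is sufficiently small. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le Cb\log^C(1/\varepsilon)$. Constants depend only on $m$, $\alpha$, $x^*$ and bounds for the data in $(C_1)$–$(C_3)$.

We use the standard inequalities [11, Appendix A]

$$\|\varphi\|_{(1-\theta)r+\theta s}\lesssim\|\varphi\|_r^{1-\theta}\|\varphi\|_s^\theta,\qquad \|\varphi\psi\|_s\lesssim\|\varphi\|_s\|\psi\|_0+\|\varphi\|_0\|\psi\|_s, \tag{6}$$

where $0\le\theta\le1$. For $\psi\in B$ and $z\in C^2[0,1]$, we also have

$$\|L^{-1}\psi\|_2\lesssim\|\psi\|_0,\qquad \|L^{-1}z''\|_s\lesssim\|z\|_s. \tag{7}$$

For the second estimate, subtract the linear interpolant of $z$ to obtain $z\in B_0$. Then $L^{-1}z''=-z+L^{-1}(g(x^*)z)$.

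**Theorem 1.** *Suppose $(C_1)$–$(C_3)$ hold and $m\ge2$. If $x_0\in x^*+B_0$ and $\|x_0-x^*\|_2$ is sufficiently small, then method (2) is well defined and, for some $c<1$,*

$$\|x_n-x^*\|_2\le c^{\,p^n},\qquad n=0,1,2,\dots \tag{8}$$

The proof needs a decomposition of $g$. By $(C_3)$ and a smooth cutoff, there is an $\alpha$-Hölder function $\tilde g$, compactly supported away from the critical values, such that $g-\tilde g$ is $C^2$ near the range of $x^*$.

Choose $\zeta\in C_c^\infty(\mathbb R)$ with integral one and vanishing first and second moments. Then $\delta_0-\zeta=Z''$, where $\delta_0$ is the Dirac mass and $Z$ is Lipschitz, compactly supported and of mean zero. Put

$$\Theta_\lambda=\lambda^{-1}\tilde g*Z(\lambda\,\cdot),\qquad \Psi_\lambda=\Theta_{\lambda/2}-\Theta_\lambda .$$

Thus $\Theta_\lambda''=\tilde g-\tilde g*\lambda\zeta(\lambda\,\cdot)$. All kernels involved have mean zero, so Hölder continuity gives

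$$|\Theta_\lambda^{(i)}|\lesssim\lambda^{i-2-\alpha}\quad(0\le i\le2),\qquad |\Psi_\lambda^{(i)}|\lesssim\lambda^{i-2-\alpha}\quad(0\le i\le4).$$

For a fixed large dyadic number $\lambda_*$ and every dyadic $\Lambda\ge\lambda_*$,

$$g=g_{\rm sm}+\sum_{\lambda_*<\lambda\le\Lambda,\ \lambda\text{ dyadic}}\Psi_\lambda''+\Theta_\Lambda''. \tag{9}$$

Here $g_{\rm sm}$ is a fixed function that is $C^2$ near the range of $x^*$. The functions $\Psi_\lambda$ and $\Theta_\Lambda$ are supported in a fixed compact set $K$ containing no critical value.

Call $h$ *admissible* if $\|h\|_2\le2$ and $\|h\|_1\le c_1$. We fix $c_0,c_1>0$ so small that, for admissible $h$, the function $v=x^*+h$ satisfies $|v'(t)|\ge c_0$ whenever $v(t)\in K$, and takes values where $g_{\rm sm}$ is $C^2$.

**Lemma 1.** *Let $\Psi\in C^2$ be supported in $K$, with $|\Psi^{(i)}|\le M\lambda^{i-2}$ for $i=0,1,2$ and some $\lambda\ge1$. Let $h$ be admissible, $v=x^*+h$, $\varphi\in C^2[0,1]$ and $0\le r\le2$. Put $\Gamma=\lambda^{-r}\|\varphi\|_r+\lambda^{-1}\|h\|_2\|\varphi\|_0$. Then, for $1\le s\le2$,*

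$$\|L^{-1}(\Psi''(v)\varphi)\|_0\lesssim M\Gamma,\qquad \|L^{-1}(\Psi''(v)\varphi)\|_s\lesssim M\big(\Gamma+\lambda^{s-2}\|\varphi\|_0\big).$$

**Proof.** Extension and mollification give a smooth $\varphi_\lambda$ with

$$\|\varphi-\varphi_\lambda\|_0+\lambda^{-2}\|\varphi_\lambda\|_2\lesssim\lambda^{-r}\|\varphi\|_r,\qquad\|\varphi_\lambda\|_i\lesssim\lambda^i\|\varphi\|_0\quad(i=0,1,2).$$

Let $\omega$ be smooth, with $\omega(u)=1/u$ for $|u|\ge c_0$. Define

$$a=\omega(v'),\qquad w=a\varphi_\lambda'+\omega'(v')(x^*)''\varphi_\lambda,\qquad z(t)=\int_0^t\big(\Psi'(v)a\varphi_\lambda-\Psi(v)aw\big).$$

Since $x^*\in C^3$, we have $\|w\|_0\lesssim\|\varphi_\lambda\|_1$ and $\|aw\|_1\lesssim\|\varphi_\lambda\|_2$. Since $av'=1$ where $v\in K$,

$$z''=\Psi''(v)\varphi_\lambda+\Psi'(v)\omega'(v')h''\varphi_\lambda-\Psi(v)(aw)'.$$

Hence $\|z''-\Psi''(v)\varphi\|_0\lesssim M\Gamma$. The formulas for $z'$ and $z''$ give $\|z\|_s\lesssim M\lambda^{s-2}\|\varphi\|_0$ for $s=1,2$, and (6) extends this to $1\le s\le2$.

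Finally, $\Psi'(v)a\varphi_\lambda=(\Psi(v))'a^2\varphi_\lambda$. Integration by parts therefore gives $\|z\|_0\lesssim M\lambda^{-2}\|\varphi_\lambda\|_1\lesssim M\Gamma$. Now apply (7). □

We measure the error $e=x_n-x^*$ by a size $\varepsilon$ and a roughness $\kappa$:

$$\|e\|_0\le\varepsilon,\qquad\|e\|_{2-\alpha}\le\kappa\varepsilon,\qquad\|e\|_2\le\kappa\varepsilon^{1-\alpha},\qquad1\le\kappa\le\varepsilon^{\alpha-1}. \tag{10}$$

By (6), such an $e$ is admissible.

**Lemma 2.** *Let $\varphi\in C^2[0,1]$.*

*(i) Let $h$ and $h+S$ be admissible, with $\|S\|_0\le\delta$ for a small $\delta\ge\varepsilon^2$. For $\Delta=g(x^*+h+S)-g(x^*+h)$,*

$$\|L^{-1}(\Delta\varphi)\|_1\preceq\delta\|\varphi\|_{1-\alpha}+\|S\|_{1-\alpha}\|\varphi\|_0,\qquad\|L^{-1}(\Delta\varphi)\|_2\lesssim\delta^\alpha\|\varphi\|_0.$$

*(ii) Suppose (10) holds. Let $\nu$ be a fixed finite signed measure on $[0,1]$ that annihilates affine functions, and put $V=\int g(x^*+\theta e)\,d\nu(\theta)$. If $\|\varphi\|_0\preceq b$ and $\|\varphi\|_{2-\alpha}\preceq kb$ with $k\ge\kappa$, then*

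$$\|L^{-1}(V\varphi)\|_0\preceq\varepsilon^2kb,\qquad\|L^{-1}(V\varphi)\|_s\preceq\varepsilon^2kb+\varepsilon^{2+\alpha-s}b\quad(1\le s\le2).$$

**Proof.** (i) The second estimate follows from (7). For the first, use (9) with $\Lambda$ comparable to $1/\delta$. The term $g_{\rm sm}$ contributes $O(\delta\|\varphi\|_0)$.

The increment of $\Psi_\lambda''$ is $S\int_0^1\Psi_\lambda'''(x^*+h+\theta S)\,d\theta$. Apply Lemma 1 to $\Psi_\lambda'$ and $S\varphi$, with $M\lesssim\lambda^{1-\alpha}$, $r=1-\alpha$ and $s=1$. The contribution is $O(\|S\varphi\|_{1-\alpha})$, and there are $O(\log(1/\varepsilon))$ such terms.

Apply Lemma 1 separately to the two values of $\Theta_\Lambda''$, with $M\lesssim\delta^\alpha$ and the same $r,s$. They contribute $O(\delta\|\varphi\|_{1-\alpha})$. The product inequality in (6) finishes the proof.

(ii) Take $\Lambda$ comparable to $1/\varepsilon$. The term $g_{\rm sm}$ contributes $\preceq\varepsilon^2b$. By Taylor's formula, $\Psi_\lambda''$ contributes to $V$ the integral of $\Psi_\lambda^{(4)}(x^*+\theta e)e^2$ against a bounded function of $\theta$.

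Apply Lemma 1 to $\Psi_\lambda''$ and $e^2\varphi$, with $M\lesssim\lambda^{2-\alpha}$ and $r=2-\alpha$. Since $\lambda\lesssim1/\varepsilon$, (6) and (10) give

$$M\Gamma\preceq\|e^2\varphi\|_{2-\alpha}+\lambda^{1-\alpha}\|e\|_2\,\varepsilon^2b\preceq\varepsilon^2kb,\qquad M\lambda^{s-2}\|e^2\varphi\|_0\preceq\varepsilon^{2+\alpha-s}b.$$

Lemma 1 applied to $\Theta_\Lambda$ and $\varphi$, with $M\lesssim\varepsilon^\alpha$, gives the same two bounds. Summation finishes the proof. □

Put $d_0=e$ and $d_j=y_n^{(j)}-x^*$ for $1\le j\le m$. Define

$$k_j=\begin{cases}\kappa,&j\text{ even},\\ \varepsilon^{2\alpha-2}/\kappa,&j\text{ odd},\end{cases}\qquad b_j=\varepsilon^{1+(1+\alpha)j}\cdot\begin{cases}1,&j\text{ even},\\ \kappa\varepsilon^{1-\alpha},&j\text{ odd}.\end{cases} \tag{11}$$

These numbers satisfy $k_j\ge\kappa$, $k_jk_{j+1}=\varepsilon^{2\alpha-2}$ and $b_{j+1}=\varepsilon^2k_jb_j$. In particular, $b_{j+2}=\varepsilon^{2+2\alpha}b_j$.

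Let $\sigma=(1-\alpha)/(2-\alpha)<1/2$, and put $V_j=\int g(x^*+\theta e)\,d\nu_j(\theta)$, where

$$\nu_0=\tfrac14\delta_1+\tfrac34\delta_{1/3}-d\theta,\qquad\nu_j=\tfrac32\delta_{1/3}-\tfrac12\delta_1-\delta_0\quad(j\ge1). \tag{12}$$

All these measures annihilate affine functions, and $\nu_0$ also annihilates $\theta^2$.

**Proposition 1.** *Under (10), the iteration is well defined, and for $0\le j<m$,*

$$d_{j+1}=L^{-1}(V_jd_j)+r_j,\qquad\|r_j\|_1\preceq\varepsilon^2(\kappa k_j)^\sigma b_j,\qquad\|r_j\|_2\preceq\varepsilon^{3\alpha/2}b_j. \tag{13}$$

*For $1\le j\le m$,*

$$\|d_j\|_0\preceq b_j,\quad\|d_j\|_1\preceq\varepsilon^{1+(1+\alpha)j},\quad\|d_j\|_{2-\alpha}\preceq k_jb_j,\quad\|d_j\|_2\preceq\varepsilon^\alpha b_{j-1}. \tag{14}$$

*The constants do not depend on $\kappa$.*

**Proof.** Let $P[h]\varphi=L^{-1}\big((g(x^*+h)-g(x^*))\varphi\big)$ and $R[h]=\int_0^1P[\theta h]\,d\theta$. Then

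$$L^{-1}F'(x^*+h)=I+P[h],\qquad L^{-1}F(x^*+h)=(I+R[h])h.$$

Call an operator $Q$ *small* if

$$\|Q\varphi\|_1\preceq\varepsilon\|\varphi\|_{1-\alpha}+\varepsilon\kappa^\sigma\|\varphi\|_0,\qquad\|Q\varphi\|_2\preceq\varepsilon^\alpha\|\varphi\|_0. \tag{15}$$

By (6), $\|e\|_{1-\alpha}\lesssim\varepsilon\kappa^\sigma$. So $P[\theta e]$ and $R[e]$ are small, by Lemma 2(i). Therefore $N=(I+P[e])^{-1}$ exists and is bounded in both $\|\cdot\|_1$ and $\|\cdot\|_2$. Moreover, $I-N=NP[e]$ is small.

The Newton correction is $e-\frac32S$, where $S=\frac23N(P[e]-R[e])e$. Hence

$$y_n^{(0)}-x^*=\tfrac13e+S,\qquad\|S\|_1\preceq\varepsilon^2\kappa^\sigma,\qquad\|S\|_2\preceq\varepsilon^{1+\alpha}.$$

The operator $A_n-I=N(P[e/3+S]-P[e])$ is thus small. Method (2) gives

$$\begin{aligned}d_1&=\tfrac32S+\tfrac34(A_n-I)(e-\tfrac32S),\\ d_{j+1}&=d_j-\big(I-\tfrac32(A_n-I)\big)N(I+R[d_j])d_j\qquad(j\ge1).\end{aligned}$$

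We proceed by induction on $j$. The first and third bounds in (14) hold for $j=0$ by (10). For $j\ge1$, the induction hypothesis gives $\|d_j\|_1\preceq\varepsilon^{2+\alpha}$ and shows that $d_j$ is admissible, so $R[d_j]$ is small.

Expand the last display using $N=I-P[e]+NP[e]^2$. The leading terms are

$$\big(\tfrac14P[e]+\tfrac34P[e/3]-R[e]\big)d_0\quad\text{and}\quad\big(\tfrac32P[e/3]-\tfrac12P[e]\big)d_j,$$

which equal $L^{-1}(V_jd_j)$. The remainder $r_j$ is a finite linear combination of terms of two kinds. To estimate them, note that $\|d_j\|_{1-\alpha}\preceq k_j^\sigma b_j$.

- The first kind is a product of at least two small operators, applied to $d_j$. By (15), its $C^1$ norm is $\preceq\varepsilon^2(\kappa k_j)^\sigma b_j$. Its $C^2$ norm is $\preceq\varepsilon^{1+\alpha}k_j^\sigma b_j\le\varepsilon^{2\alpha}b_j$.
- The second kind is $(P[e/3+S]-P[e/3])d_j$ or, for $j\ge1$, $R[d_j]d_j$. Here the increment has $C^1$ norm $\preceq\varepsilon^2\kappa^\sigma\le\varepsilon^{3/2}$, so Lemma 2(i) gives the bounds in (13).

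This proves (13). Since $\kappa\le k_j$, $\kappa k_j\le\varepsilon^{2\alpha-2}$ and $\sigma<1/2$, we obtain $\|r_j\|_1\preceq\min\{b_{j+1},\varepsilon^{1+\alpha}b_j\}$. Interpolation and Lemma 2(ii) now give

$$\|d_{j+1}\|_0\preceq b_{j+1},\qquad\|d_{j+1}\|_s\preceq b_{j+1}+\varepsilon^{2+\alpha-s}b_j\quad(1\le s\le2).$$

As $\varepsilon^{2\alpha}b_j=k_{j+1}b_{j+1}$, this proves (14) for $j+1$. □

For either parity of $m$, (6) and (14) imply

$$\|x_{n+1}-x^*\|_0\preceq b_m,\qquad\|x_{n+1}-x^*\|_s\preceq\varepsilon^{q+2+\alpha-s}\quad(1\le s\le2). \tag{16}$$

**Proof of Theorem 1.** Let $\beta=1-(q+2\alpha)/p$. By (5), $0<\beta<\frac23(1-\alpha)$. Take $\kappa=\varepsilon^{-\beta}$ in (10). Then $b_m=\varepsilon^p$; for odd $m$ this is the identity $q+2-\beta=p$.

Put $\varepsilon_0=\|x_0-x^*\|_2$, which we may assume positive, and $\varepsilon_{n+1}=\varepsilon_n^p\log^D(1/\varepsilon_n)$ with $D$ large. Condition (10) holds for $n=0$. We have

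$$p(1-\beta)=q+2\alpha,\qquad p(1-\alpha-\beta)<q+\alpha.$$

So (16) carries (10) from $(x_n,\varepsilon_n)$ to $(x_{n+1},\varepsilon_{n+1})$. In particular, $\|x_n-x^*\|_2\le\varepsilon_n^{(1-\alpha)/3}$ for all $n$.

The numbers $\ell_n=\log(1/\varepsilon_n)$ satisfy $\ell_{n+1}=p\ell_n-D\log\ell_n\ge2\ell_n$. Hence the product $\prod_n\ell_{n+1}/(p\ell_n)$ converges to a positive number, and (8) follows. □

## 3. Sharpness of the Order

**Theorem 2.** *Let $m\ge2$ and $0<\alpha<1$. There exist $f$, $f_0$ and $x_0$ such that $(C_1)$–$(C_3)$ hold with $x^*(t)=t$, method (2) satisfies (8), and*

$$\lim_{n\to\infty}p^{-n}\log\frac1{\|x_n-x^*\|_0}\in(0,\infty).$$

*Thus the R-order is exactly $p$, both in the supremum norm and in the $C^2$ norm.*

We give $g$ one oscillation for each iteration, with wavelength comparable to the error of that iteration. The errors in turn depend on all the wavelengths, so these will be chosen by a fixed point argument.

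Put $\hat\nu_j(\xi)=\int\exp(i\theta\xi)\,d\nu_j(\theta)$. From (12),

$$\hat\nu_1=\frac{\xi^2}6+\frac{2i\xi^3}{27}+O(\xi^4),\qquad\hat\nu_0=-\frac{i\xi^3}{216}+\frac{\xi^4}{405}+O(\xi^5),$$

and therefore $\operatorname{Re}(\hat\nu_1\overline{\hat\nu_0})=\xi^6/14580+O(\xi^7)$. We can thus fix $\xi_0>0$ such that

$$\operatorname{Re}\hat\nu_1(\xi)>0,\qquad\operatorname{Re}\big(\hat\nu_j\overline{\hat\nu_{j-1}}\big)(\xi)>0\qquad(0<\xi\le\xi_0,\ j\ge1). \tag{17}$$

Using (5), fix $\gamma>0$ such that $\Pi=[p-\gamma,p+\gamma]$ lies in $(\max\{3,q+2\alpha\},\,q+2)$. For odd $m$, also require $p-\gamma>q+1+\alpha$. Let $J=[\frac14,\frac34]$, and fix a smooth function $0\le\chi\le1$ that is supported in $J$ and not identically zero.

Fix a small $\varepsilon_{-1}>0$ and put $p_{-1}=p$. For any sequence $(p_n)_{n\ge0}$ in $\Pi$, define, for $k\ge-1$,

$$\varepsilon_{k+1}=\varepsilon_k^{p_k},\qquad\lambda_k=\frac{\xi_0}{\varepsilon_k},\qquad g_k(u)=\lambda_k^{-\alpha}\chi(u)\cos(\lambda_ku),\qquad g=\sum_{k\ge-1}g_k. \tag{18}$$

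Let $f(u)=\int_0^ug$ and $f_0(t)=f(t)$, with boundary values $0$ and $1$. Then $x^*(t)=t$ is a solution. Since $\lambda_{k+1}\ge2\lambda_k$, we have $\sum_k\lambda_k^{-\alpha}\min\{1,\lambda_k\delta\}\lesssim\delta^\alpha$. So $g$ is $\alpha$-Hölder, uniformly in the parameters.

We may assume $|g|\le1/3$. The Green function $G$ of $-d^2/dt^2$ satisfies $G(t,r)G(r,s)\le G(t,s)$. By the Neumann series, $L^{-1}$ exists and its kernel lies between $G/2$ and $2G$. Thus $(C_1)$–$(C_3)$ hold with uniform constants.

For $\Phi\ge0$, the function $\int G(\cdot,s)\Phi(s)\,ds$ is concave and nonnegative. Also $G\ge1/16$ on $J\times J$. Hence

$$\min_JL^{-1}\Phi\ge\max\Big\{\frac1{16}\|L^{-1}\Phi\|_0,\ \frac1{32}\int_J\Phi\Big\}\qquad(\Phi\ge0). \tag{19}$$

Put $\|\psi\|_{-1}=\sup_t|\int_0^t\psi|$. Integration by parts and (7) give

$$\|L^{-1}(\psi\varphi)\|_0\lesssim\|\psi\|_{-1}\|\varphi\|_1,\qquad\|\varphi\exp(i\lambda t)\|_{-1}\lesssim\lambda^{-1}\|\varphi\|_1. \tag{20}$$

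At iteration $n$, write $e=x_n-x^*$, $\varepsilon=\varepsilon_n$, $\rho=\varepsilon_{n-1}$, $\lambda=\lambda_n$ and $\mu=\lambda_{n-1}$. Then $\rho^{q+2}\le\varepsilon\le\rho^3$.

In this section, $o(b)$ denotes a number or function bounded in absolute value by $C\rho^\eta b$, where $C,\eta>0$ do not depend on $n$ or on the parameters. Such a bound absorbs logarithmic factors.

Fix $D\ge1$ such that $\log^D(1/\varepsilon)$ bounds the factors implicit in (16). Consider the conditions:

- $(H_1)$ $\|e\|_0\le\varepsilon$, and $e\ge\varepsilon/20$ on $J$.
- $(H_2)$ $\|e\|_s\le\rho^{q+2+\alpha-s}\log^D(1/\rho)$ for $s=1,\ 2-\alpha,\ 2$.
- $(H_3)$ If $m$ is odd, then $-e''=\operatorname{Re}(H\exp(i\mu t))+o(\rho^{q+\alpha})$ for a complex-valued function $H$ with
$$\|H\|_0\preceq\rho^{q+\alpha},\qquad\|H\|_1\preceq\rho^{q+2\alpha-1},\qquad\operatorname{Re}H\gtrsim\rho^{q+\alpha}\chi.$$

**Proposition 2.** *Let $\varepsilon_{-1}$ be sufficiently small, and suppose $(H_1)$–$(H_3)$ hold at iteration $n$. Put $\kappa=\varepsilon^{-1}\rho^{q+2\alpha}\log^D(1/\rho)$. Then $(H_2)$ and $(H_3)$ hold at iteration $n+1$, with constants independent of $n$. Moreover, $d_m=x_{n+1}-x^*$ satisfies*

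$$b_m\preceq\|d_m\|_0\preceq b_m,\qquad d_m\ge\|d_m\|_0/20\ \text{ on }J. \tag{21}$$

**Proof.** The choice of $\Pi$ gives

$$\kappa^{-1}=o(1),\qquad\kappa\preceq\rho^{2\alpha-2},\qquad\kappa\varepsilon^{1-\alpha}=o(1),\qquad\rho^{\alpha-1}=o(\kappa)\ \text{ for odd }m. \tag{22}$$

Condition $(H_2)$ reads $\|e\|_s\le\kappa\varepsilon\rho^{2-\alpha-s}$. Thus (10) holds, Proposition 1 applies, and (16) gives the next instance of $(H_2)$. Also,

$$\|r_j\|_0\preceq k_j^{2\sigma-1}b_{j+1}=o(b_{j+1}).$$

Split $V_j=V_j^-+V_j^0+V_j^+$ according to the terms $k<n$, $k=n$ and $k>n$ in (18).

*Step 1: higher frequencies.* The function $t+\theta e$ has derivative at least $1/2$ and bounded second derivative. Integration by parts gives $\|g_k(t+\theta e)\|_{-1}\lesssim\lambda_k^{-1-\alpha}$. Hence $\|V_j^+\|_{-1}\lesssim\varepsilon^3$. Since $\|d_j\|_1\preceq k_jb_j$, (20) gives

$$L^{-1}(V_j^+d_j)=o(b_{j+1}).$$

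We also have $|V_j^+|\lesssim\varepsilon^{3\alpha}=o(\varepsilon^\alpha)$.

*Step 2: lower frequencies.* The third derivative of $\sum_{k<n}g_k$ is $O(\mu^{3-\alpha})$, and $\varepsilon\mu^{3-\alpha}\lesssim\rho^\alpha$. Taylor's formula yields

$$V_0^-=o(\varepsilon^2),\qquad V_j^-=-\frac16\sum_{k<n}g_k''(t)e^2+o(\varepsilon^2)\quad(j\ge1). \tag{23}$$

In particular, $|V_j^-|\lesssim\varepsilon^2\mu^{2-\alpha}=o(\varepsilon^\alpha)$. Integration by parts gives

$$\|g_k''e^2\|_{-1}\lesssim\lambda_k^{1-\alpha}\varepsilon\|e\|_1\le(\lambda_k\rho)^{1-\alpha}\kappa\varepsilon^2. \tag{24}$$

Thus $\|V_j^-\|_{-1}\lesssim\kappa\varepsilon^2$. For odd $j$, (14), (20) and (22) give

$$\|L^{-1}(V_j^-d_j)\|_0\preceq\kappa\varepsilon^{1-\alpha}b_{j+1}=o(b_{j+1}).$$

Now let $m$ be odd and let $j\ge2$ be even. The terms $k\le n-2$ in (24) sum to $o(\kappa\varepsilon^2)$. For $k=n-1$, write

$$g_k''e^2=(g_k'e^2-2g_kee')'+2g_k(e')^2+2g_kee''.$$

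By (22), the first two terms on the right have $\|\cdot\|_{-1}$ norm

$$\lesssim\rho^{\alpha-1}\varepsilon^2+\rho\kappa\varepsilon^2+\rho^{2-\alpha}\kappa^2\varepsilon^2=o(\kappa\varepsilon^2).$$

For the third term, $(H_3)$ gives

$$-\tfrac13g_{n-1}ee''=U+\tfrac16\mu^{-\alpha}\chi e\operatorname{Re}(H\exp(2i\mu t))+o(\kappa\varepsilon^2),\qquad U=\tfrac16\mu^{-\alpha}\chi e\operatorname{Re}H.$$

By (20), the oscillating term has $\|\cdot\|_{-1}$ norm

$$\lesssim\rho^{1+\alpha}\big(\|e\|_1\|H\|_0+\varepsilon\|H\|_1\big)\preceq\varepsilon\rho^{q+2\alpha}(\kappa\rho^{2-\alpha}+\rho^\alpha)=o(\kappa\varepsilon^2).$$

Therefore $\|V_j^--U\|_{-1}=o(\kappa\varepsilon^2)$. Since $\|d_j\|_1\preceq b_j$ for even $j\ge2$, we conclude that

$$L^{-1}(V_j^-d_j)=L^{-1}(Ud_j)+o(b_{j+1}),\qquad U\succeq\kappa\varepsilon^2\chi^2. \tag{25}$$

*Step 3: the current frequency.* We have

$$V_j^0=\lambda^{-\alpha}\operatorname{Re}(a_j\exp(i\lambda t)),\qquad a_j=\int\chi(t+\theta e)\exp(i\lambda\theta e)\,d\nu_j(\theta)=\chi\hat\nu_j(\lambda e)+O(\varepsilon).$$

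Differentiation, $(H_2)$ and $\|e\|_1^2\lesssim\varepsilon\|e\|_2$ give $\|a_j\|_0\lesssim1$, $\|a_j\|_1\lesssim\kappa$ and $\|a_j\|_2\lesssim\kappa\rho^{-\alpha}$. The identity

$$\exp(i\lambda t)(\lambda^2\varphi+\varphi'')=2(\exp(i\lambda t)\varphi')'-(\exp(i\lambda t)\varphi)''$$

and (7) show that

$$L^{-1}(\exp(i\lambda t)\varphi)=-\lambda^{-2}L^{-1}(\exp(i\lambda t)\varphi'')+O(\lambda^{-2}\|\varphi\|_1).$$

Take $\varphi=a_jd_j$. For $j=0$, this gives

$$\|L^{-1}(V_0^0e)\|_0\lesssim\varepsilon^{2+\alpha}\|a_0e\|_2\lesssim(\varepsilon/\rho)^\alpha b_1.$$

Together with Step 1 and (23), we obtain

$$d_1=o(b_1). \tag{26}$$

For $j\ge1$, the same choice of $\varphi$ gives

$$L^{-1}(V_j^0d_j)=-\lambda^{-2}L^{-1}(V_j^0d_j'')+o(b_{j+1}). \tag{27}$$

Indeed, by (11) and (14), the omitted terms are

$$\lesssim\varepsilon^{2+\alpha}\kappa\big(\|d_j\|_1+\rho^{-\alpha}\|d_j\|_0\big)\preceq(\varepsilon/\rho)^\alpha b_{j+1}.$$

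By (13), $-d_j''=V_{j-1}d_{j-1}-g(t)d_j+Lr_{j-1}$. Using $V_{j-1}^\pm=o(\varepsilon^\alpha)$ and $b_j\le\varepsilon^{2\alpha}b_{j-1}$, we find, for $1\le j\le m$,

$$-d_j''=\lambda^{-\alpha}\chi\operatorname{Re}\big(\hat\nu_{j-1}(\lambda e)\exp(i\lambda t)\big)d_{j-1}+o(\varepsilon^\alpha b_{j-1}). \tag{28}$$

Insert (28) into (27), and recall that $b_{j+1}=\varepsilon^{2+2\alpha}b_{j-1}$. The product of the two oscillations has a mean part and a part of frequency $2\lambda$. By (20), (6) and $k_{j-1}\le\varepsilon^{2\alpha-2}$, the latter contributes

$$\preceq\varepsilon^{3+2\alpha}\big(\kappa b_{j-1}+\|d_{j-1}\|_1\big)\preceq(\varepsilon\kappa+\varepsilon^{1-2\sigma})b_{j+1}=o(b_{j+1}).$$

The mean part is $W_jd_{j-1}$, where

$$W_j=\tfrac12\lambda^{-2-2\alpha}\chi^2\operatorname{Re}\big(\hat\nu_j\overline{\hat\nu_{j-1}}\big)(\lambda e).$$

On $J$ we have $\lambda e\in[\xi_0/20,\xi_0]$. By (17), $W_j$ lies between two positive constant multiples of $\varepsilon^{2+2\alpha}\chi^2$.

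*Step 4: positivity.* Steps 1–3 give

$$d_{j+1}=\begin{cases}L^{-1}(W_jd_{j-1})+o(b_{j+1}),&j\text{ odd},\\ L^{-1}(W_jd_{j-1}+Ud_j)+o(b_{j+1}),&j\ge2\text{ even},\ m\text{ odd}.\end{cases} \tag{29}$$

Both $W_j$ and $U$ are nonnegative and supported in $J$. Starting from $(H_1)$, the first line of (29) and (19) give $d_j\gtrsim b_j$ on $J$ for all even $j\le m$.

If $m$ is odd, (26) lets us absorb $W_2d_1$ into the error term. The second line of (29), with (25) and (19), then gives successively $d_j\succeq b_j$ on $J$ for $j=3,5,\dots,m$.

In both cases, $d_m=L^{-1}\Phi+o(b_m)$, with $\Phi\ge0$ and $L^{-1}\Phi\succeq b_m$ on $J$. Now (19) and (14) give (21).

Finally, let $m$ be odd. Then $b_{m-1}=\varepsilon^q$, and (28) gives the expansion in $(H_3)$ at the next iteration with

$$H=\lambda^{-\alpha}\chi\,\hat\nu_1(\lambda e)\,d_{m-1}.$$

By (14) and (17), $\|H\|_0\preceq\varepsilon^{q+\alpha}$, $\|H\|_1\preceq\kappa\varepsilon^{q+\alpha}\le\varepsilon^{q+2\alpha-1}$, and $\operatorname{Re}H\gtrsim\varepsilon^{q+\alpha}\chi$. Neither (28) nor the lower bounds for even $j$ used $(H_3)$. The constants in $(H_3)$ therefore do not deteriorate with $n$. □

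**Proof of Theorem 2.** With $\rho=\varepsilon_{-1}$ and $\mu=\lambda_{-1}$, take

$$x_0(t)=t+2\varepsilon_0t(1-t)+\rho^{q+\alpha}\mu^{-2}\chi(t)\cos(\mu t).$$

Since $\varepsilon_0=\rho^p$, (5) shows that $(H_1)$–$(H_3)$ hold for $n=0$, with $H=\rho^{q+\alpha}\chi$. Also $\|x_0-x^*\|_2\lesssim\rho^{q+\alpha}$. So Theorem 1 applies for every parameter sequence $(p_n)$.

Give $\Pi^{\mathbb N}$ the product topology. The functions $f$ and $g$ depend continuously on $(p_n)$ in the supremum norm. Hence each iterate depends continuously on $(p_n)$ as well.

Define a continuous map of $\Pi^{\mathbb N}$ into itself by taking its $n$-th coordinate to be the point of $\Pi$ nearest to

$$\tau_n=\frac{\log\|x_{n+1}-x^*\|_0}{\log\varepsilon_n}.$$

If the error vanishes, this coordinate is $p+\gamma$. By the Schauder–Tychonoff theorem, every continuous self-map of a product of compact intervals has a fixed point. Let $(p_n)$ be one.

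Suppose $(H_1)$–$(H_3)$ hold at iteration $n$, and put $\ell_n=\log(1/\varepsilon_n)$. By (21),

$$\tau_n=O\Big(\frac{\log\ell_n}{\ell_n}\Big)+\begin{cases}p,&m\text{ even},\\ q+1+(q+2\alpha)/p_{n-1},&m\text{ odd}.\end{cases}$$

For odd $m$, we have $p=q+1+(q+2\alpha)/p$ and $(q+2\alpha)/(p\,p_{n-1})<1/3$. Thus, in both cases,

$$|\tau_n-p|\le\tfrac13|p_{n-1}-p|+C\frac{\log\ell_n}{\ell_n}<\gamma, \tag{30}$$

provided $\varepsilon_{-1}$ is small. Hence $\tau_n\in\Pi$, and the fixed point property gives $p_n=\tau_n$. This means $\|x_{n+1}-x^*\|_0=\varepsilon_{n+1}$. Proposition 2 now gives $(H_1)$–$(H_3)$ at iteration $n+1$, which completes the induction.

Since $\ell_{n+1}\ge3\ell_n$, (30) implies $\sum_n|p_n-p|<\infty$. Therefore $p^{-n}\ell_n=\ell_0\prod_{0\le k<n}(p_k/p)$ has a finite positive limit. □

**Corollary 1.** *Let $m\ge2$ and $f_0\in C^1$, and suppose $(C_2)$ and $(C_3)$ hold. If $f'$ is locally Hölder with every exponent below one, in particular if it is locally Lipschitz, then method (2) has local R-order at least $2m+1$. No single exponent $\alpha<1$ guarantees this order.*

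**Proof.** Theorem 1 with any one exponent gives convergence. For every $\alpha<1$, it then applies to a tail of the sequence, and $p(m,\alpha)\to2m+1$ as $\alpha\to1$. The last assertion follows from Theorem 2, because $p<q+2<2m+1$. □

**Remark 2.** Theorem 2 concerns a specially constructed equation and orbit. For that equation, the points of the orbit are starting values arbitrarily close to $x^*$ with R-order exactly $p$. No claim is made about typical starting values.

## 4. Numerical Values and an Example

Table 1 evaluates formula (4). Its entries are not experimental measurements.

**Table 1.** Exact worst-case R-orders under $(C_1)$–$(C_3)$. The usual bound $1+\alpha m$ is in parentheses.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| $\alpha=1/4$ | 3.5 (1.5) | 5.260 (1.75) | 6 (2) | 7.830 (2.25) |
| $\alpha=1/2$ | 4 (2) | 5.854 (2.5) | 7 (3) | 8.899 (3.5) |
| $\alpha=3/4$ | 4.5 (2.5) | 6.433 (3.25) | 8 (4) | 9.954 (4.75) |
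| $2m+1$ | 5 | 7 | 9 | 11 |

For odd $m$, formula (4) gives $p=q+2-2(1-\alpha)/(p+1)$, where $q$ is the order for $m-1$. So for large $m$, a step that makes $m$ odd gains almost $2$, while the next step gains only slightly more than $2\alpha$.

**Example 1.** Let $f(u)=\sum_{k\ge1}4^{-k}\sin(2^ku)$, $f_0(t)=f(t)$ and $x^*(t)=t$. The derivative $f'$ is Hölder continuous with every exponent below one, and it is nowhere differentiable [12]. Since $|f'|\le1<\pi^2$, condition $(C_2)$ holds, and $(C_3)$ is void. By Corollary 1, method (2) has local R-order at least $2m+1$, although $f''$ exists at no point.

## 5. Conclusions

For two-point problems satisfying $(C_1)$–$(C_3)$, the linear estimate of [1] improves to R-order $p(m,\alpha)$, and no larger order holds throughout this class.

The recurrence (29) explains the limit. One substep leaves a small oscillation in the error. The next substep, which reuses the same Jacobians, converts it into a slowly varying error. For even $m$, this pairing determines the order. For odd $m$, the last oscillation acts in the next iteration, which produces the quadratic equation for $p$.

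The results are local and concern the undiscretized problem in one space dimension. Higher-dimensional problems, and the singular and hyperbolic equations tested in [1], are not covered.

## References

1. Argyros, I.K.; Shakhno, S.; Shakhov, M. Extending the applicability of Newton-Jarratt-like methods with accelerators of order $2m+1$ for solving nonlinear systems. *Axioms* **2025**, *14*, 734.
2. Sharma, J.R.; Kumar, S. A class of accurate Newton–Jarratt-like methods with applications to nonlinear models. *Comput. Appl. Math.* **2022**, *41*, 46.
3. Jarratt, P. Some fourth order multipoint iterative methods for solving equations. *Math. Comp.* **1966**, *20*, 434–437.
4. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
5. George, S.; Kunnarath, A.; Sadananda, R.; Padikkal, J.; Argyros, I.K. On obtaining order of convergence of Jarratt-like method without using Taylor series expansion. *Comput. Appl. Math.* **2024**, *43*, doi:10.1007/s40314-024-02767-7.
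6. Castro Marín, R.A. Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
7. Ulbrich, M. Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.* **2002**, *13*, 805–841.
8. Wachsmuth, D.; Wachsmuth, G. Continuous differentiability of the signum function and Newton's method for bang-bang control. *arXiv* **2025**, arXiv:2509.24829.
9. Bony, J.-M. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. Éc. Norm. Supér.* **1981**, *14*, 209–246.
10. Landau, L.D.; Lifshitz, E.M. *Mechanics*, 3rd ed.; Pergamon: Oxford, UK, 1976; §30.
11. Hörmander, L. The boundary problems of physical geodesy. *Arch. Ration. Mech. Anal.* **1976**, *62*, 1–52.
12. Hardy, G.H. Weierstrass's non-differentiable function. *Trans. Am. Math. Soc.* **1916**, *17*, 301–325.
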